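# The Optimal Deadline for Deterministic Max-Consensus in Unknown Directed Graphs with Packet Drops and One-Bit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast max-consensus can be guaranteed in strongly connected directed networks whose links may drop any packet but have error-free one-bit feedback channels. The nodes are synchronous and deterministic and hold $B$-bit states. They know only their own channels and an upper bound $D\ge2$ on the diameter. We prove that the earliest deadline that can be met under every loss pattern is $\Theta\big(B+D\log(2+B/\log D)\big)$ time steps. As $B/\log D\to\infty$, it equals
$$(1+o(1))\Big(B+D\log_2\frac{B}{\log_2D}\Big).$$
Two explicit algorithms together attain these bounds. The main part of the paper is the lower bound, which uses networks of unrestricted size and degree. It holds even with unbounded packets and with unique identifiers from an unbounded range. Thus the $O(B+D)$ running time known for bidirectional networks cannot be achieved in directed ones.

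## I. Introduction

Many coordination tasks in sensor networks and multi-agent systems require all agents to learn the largest of their local values. This is the *max-consensus* problem. It underlies leader election, clock synchronization and the stopping rules of other distributed algorithms. When its result feeds a time-critical decision, the agents need a time step, known in advance, by which all of them are certain to hold the exact maximum.

### A. Related Work

Over reliable links that carry a whole state per step, flooding reaches max-consensus in $D$ steps [2]. Random communication was analyzed in [3], and the distribution of the flooding time under link failures was studied in [4]. Rikos, Hu, Charalambous and Johansson [1] considered digraphs in which each lossy link has an error-free one-bit feedback channel and a diameter bound is known. Their algorithm, DMaC, sends states over the lossy links and uses the feedback to stop all nodes together. Its stopping time is random and unbounded.

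A second line of work concerns very short messages. The maximum of $B$-bit values can be found in $BD$ steps by flooding one bit position at a time; see [7] for a recent use of this method. For undirected networks, Casteigts, Métivier, Robson and Zemmari [5, Theorem 8] spread the maximum in $O(B+D)$ steps. They state this for distinct identifiers, but their spreading argument does not use distinctness. It does use two-way links, which keep the prefixes held by neighbors close to each other. A related result for beeping networks appears in [6].

The closest lower bounds for directed networks have causes that are absent here. Kuhn and Oshman [8] show that computing the maximum can take time polynomial in the network size when no good diameter bound is known. Czumaj and Davies [9] show that even broadcasting is slow in directed beeping networks, where a receiver cannot tell its senders apart.

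### B. Motivation

The aim of [1] is a deterministic guarantee under arbitrary packet losses. The strongest such guarantee is a fixed deadline. For states of finite precision a deadline exists, because the feedback channels themselves form a reliable network. That network is narrow, directed and unknown to the nodes. The obvious bounds on the best deadline are $\max\{B,D\}$ and $BD$, and the undirected case suggests that the answer is $\Theta(B+D)$. We show that it is not.

### C. Main Contributions

All results concern deterministic synchronous nodes with $B$-bit states, which know a diameter bound $D$ but no bound on the size or the degrees of the network. Put $R=B/\log_2D$.

- We prove that every deadline is at least $(1-2/k)B+(k-3)D$, for each integer $k\ge2$ with $k^52^k\le R$ (Theorem 3). To our knowledge, no lower bound growing faster than $B+D$ was known.
- We give two algorithms with explicit deadlines (Theorem 2).
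- Together these bounds determine the optimal deadline up to a constant factor for all $B$ and $D\ge2$, and up to a factor $1+o(1)$ as $R\to\infty$ (Theorem 1). They also give its order for feedback channels of any width (Corollary 1).

Algorithm 2 borrows from [5] the idea of spreading growing prefixes. The lower bound uses the classical device of exchanging two edges that carry the same messages, as in [10]. It also uses an observation familiar from greedy routing [11]: a few jumps cannot cover many distance scales.

**Paper Organization.** Section II gives the model. Section III states the main theorem and the algorithms, and Section IV contains the proofs. Section V evaluates the deadlines in an application and compares them with earlier work. Section VI concludes.

## II. Preliminaries

**Notation.** Logarithms are to base 2, and intervals are sets of integers. For a word $w$, we write $|w|$ for its length and $w[t]$ for its prefix of length $t$, which is empty if $t\le0$. Words are ordered lexicographically, and a proper prefix is smaller than its extensions.

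**Communication Network.** The network is a static digraph $\mathcal G_d$ with at least two nodes and without loops or parallel edges. The out-neighbors of node $v_j$ form the set $\mathcal N_j^+$.

**Assumption 1.** $\mathcal G_d$ is strongly connected and has diameter at most $D$, where $D\ge2$.

### A. Packet Dropping Links and Feedback Channels

Time steps are numbered $1,2,\dots$ In each step, each link may carry one packet of any size. A *loss pattern* specifies which packets are dropped. In the model of [1] with positive drop probabilities, every finite loss pattern has positive probability.

**Assumption 2.** Each link has a feedback channel in the opposite direction. In every step it delivers, without error, one bit chosen by the receiving node of the link.

The feedback channels are the *arcs* of the *feedback digraph*. This is the reverse of $\mathcal G_d$ and has the same diameter.

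### B. Node Operation

**Assumption 3.** All nodes start together and run the same deterministic program. Node $v_j$ initially knows only $B$, $D$, its state $x_j\in[0,2^B)$, its in-degree and its out-degree. It tells its channels apart by arbitrary local port numbers.

Memory and computation are unrestricted, and a node may send different bits on different channels. A feedback bit of step $t$ may depend on the packets received up to step $t$ and on the feedback received before step $t$.

### C. Problem Formulation

An algorithm has *deadline* $T$ if every node outputs $z=\max_jx_j$ at the end of step $T$. This must hold for all networks satisfying Assumption 1, all port numberings, all states and all loss patterns. The nodes then terminate simultaneously. We seek the least possible deadline, denoted by $T^*=T^*(D,B)$.

## III. Main Results

**Theorem 1.** *Let Assumptions 1–3 hold, with $B\ge1$ and $R=B/\log D$. Then*
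$$T^*=\Theta\big(B+D\log(2+R)\big),$$
*with absolute constants. Moreover, uniformly in $D$,*
$$T^*=(1+o(1))(B+D\log R)\qquad\text{as }R\to\infty .$$

The upper bound comes from two algorithms that use only the feedback channels. Both have an integer parameter $b\ge1$. States are written as $r=\lceil B/b\rceil$ digits in base $2^b$, most significant first.

Time is divided into *frames*. In each frame a node sends one symbol, the same on all its feedback channels. From these symbols the receivers reconstruct the node's *announced value* $a_j$. At the start of each frame, node $v_j$ computes its *target*
$$g_j=\max\big(\{x_j\}\cup\{a_l: v_l\in\mathcal N_j^+\}\big).$$

The first algorithm raises digits one unit at a time. It suits the case in which $B$ is small compared with $D$.

> **Algorithm 1.** A frame has $\lceil\log(r+1)\rceil$ steps.
>
> **Initialization:** $a_j=0$, written with $r$ digits.
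>
> **Iteration:** In each of $D+r(2^b-1)$ frames:
> - If $a_j=g_j$, send $0$.
> - Otherwise send the first position $i$ at which $a_j$ and $g_j$ differ. Add one to digit $i$ of $a_j$ and set the later digits to zero.
>
> **Output:** $a_j$.

The second algorithm sends runs of consecutive digits and names a position only at the start of a run. Here $a_j$ is a word of at most $r$ digits. The symbols are the digits and a separator $\#$.

Let $J=\lceil(\log r)/b\rceil$. The *address* of position $i$ is $i-1$, written with $J$ digits. Let $d_j$ be the word that $v_j$ has sent since its last $\#$, or since the start. If $|d_j|\ge J$ and the first $J$ digits of $d_j$ represent $i_0$, the *cursor* of $v_j$ is at position $i_0+1+|d_j|-J$. Otherwise the cursor is undefined.

> **Algorithm 2.** A frame has $b+1$ steps.
>
> **Initialization:** $a_j$ is the empty word.
>
> **Iteration:** In each of $r+(D+1)(J+2)$ frames, send $\#$ if $a_j=g_j$. Otherwise let $i$ be the first position at which they differ, with $i=|a_j|+1$ if $a_j$ is a prefix of $g_j$. Apply the first rule that fits:
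> - *Write:* if the cursor is at $i$, send digit $i$ of $g_j$ and set $a_j=g_j[i]$.
> - If $d_j$ is a proper prefix of the address of $i$, send the next digit of that address.
> - Send $\#$.
>
> **Output:** $a_j$.

A receiver knows the sender's cursor. A digit is a write exactly when the cursor is defined, so the receiver can track $a_j$.

**Example 1.** Let the feedback digraph be the cycle $v_1\to v_2\to v_3\to v_1$, with $D=2$ and binary states $101,010,011$. Algorithm 1 with $b=1$ runs for five frames of two steps. Nothing changes in the fifth.

| Frame | Symbols sent | $a_1,a_2,a_3$ afterwards |
|---|---|---|
| 1 | 1, 2, 2 | 100, 010, 010 |
| 2 | 3, 1, 3 | 101, 100, 011 |
| 3 | 0, 3, 1 | 101, 101, 100 |
| 4 | 0, 0, 3 | 101, 101, 101 |

In frame 3, node $v_3$ must return to an earlier position and say which one. Both algorithms may pay for naming a position at every hop. The lower bound shows that no algorithm avoids a cost of this size.

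## IV. Convergence Analysis

**Lemma 1.** *The deadline $T^*$ is attained by an algorithm that uses only feedback, and $T^*\ge\max\{B,D\}$. It is unchanged if each node is also given its own identifier, the identifiers being arbitrary distinct positive integers.*

*Proof.* Given any algorithm, let the nodes discard all packets. The resulting execution is the one in which every packet is dropped, so the deadline is preserved.

In a two-node network, a node with state $0$ must distinguish $2^B$ states of the other node. Hence $T^*\ge B$. In a directed cycle of $D+1$ nodes, a change in one state needs $D$ steps to reach the farthest node. Hence $T^*\ge D$.

Now take a feedback-only algorithm with identifiers and deadline $T$. For each state and pair of degrees, only finitely many $T$-step behaviors exist, including the output rule. Select one that is shared by infinitely many identifiers. Any network can be given distinct identifiers so that every node shows its selected behavior. The selected behaviors therefore form a correct algorithm without identifiers. ∎

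### A. Deadlines of the Algorithms

**Theorem 2.** *Under Assumptions 1–3, Algorithms 1 and 2 have the respective deadlines*
$$T_1=\big(D+r(2^b-1)\big)\lceil\log(r+1)\rceil,\qquad T_2=(b+1)\big(r+(D+1)(J+2)\big).$$

*Proof.* In both algorithms, induction on frames shows that $a_j$ and $g_j$ never decrease and that $a_j\le g_j\le z$. Fix a node with state $z$, and let $\ell\le D$ be the distance from it to $v_j$ in the feedback digraph.

*Algorithm 1.* Build $z$ from $0$ by raising the first digit one unit at a time to its final value, then the second digit, and so on. This gives values $0=z_0<z_1<\dots<z_S=z$, with $S\le r(2^b-1)$.

Suppose that $z_{\nu-1}\le a_j<z_\nu\le g_j$ at the start of a frame. Let $i$ be the position at which $z_{\nu-1}$ and $z_\nu$ differ. Both $a_j$ and $g_j$ agree with $z$ before position $i$. At position $i$, $a_j$ has the digit of $z_{\nu-1}$ and $g_j$ has a larger one. So the update gives $a_j=z_\nu$.

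By induction on $\nu+\ell$, it follows that $a_j\ge z_\nu$ after frame $\nu+\ell$. Indeed, at the start of that frame $a_j\ge z_{\nu-1}$. Also $g_j\ge z_\nu$, either because $\ell=0$ or because of the preceding node on a shortest path. Taking $\nu=S$ gives $T_1$.

*Algorithm 2.* Any word between $z[i]$ and $z$ begins with $z[i]$. Let $A(j,i)$ be the first frame at whose end $a_j\ge z[i]$. Define $E(j,i)$ in the same way for $g_j$, evaluated at the end of the frame. The initial time counts as frame $0$.

While $z[i-1]\le a_j<z[i]\le g_j$, the first differing position is $i$. A write at $i$ then occurs within $J+2$ frames. Thus, if $A(j,i-1)\le E(j,i)$, then $A(j,i)\le E(j,i)+J+2$.

Otherwise $i\ge2$, and frame $A(j,i-1)$ is a write that makes $a_j$ begin with $z[i-1]$ for the first time. A write at position $i'$ keeps the first $i'-1$ digits and leaves a word of length $i'$, so here $i'=i-1$. The cursor is then at $i$, and $A(j,i)=A(j,i-1)+1$. In both cases,
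$$A(j,i)\le\max\{A(j,i-1)+1,\ E(j,i)+J+2\}.$$
If $\ell=0$ then $E(j,i)=0$. Otherwise $E(j,i)\le A(l,i)$ for the preceding node $v_l$ on a shortest path. Induction gives $A(j,i)\le i+(\ell+1)(J+2)$. Taking $i=r$ gives $T_2$. ∎

### B. Lower Bound

**Theorem 3.** *Under Assumptions 1–3, every integer $k\ge2$ with $k^52^k\le B/\log D$ satisfies*
$$T^*\ \ge\ (1-2/k)B+(k-3)D .$$

The proof sends the maximum along a chain of nodes. Each chain node also hears from decoys, which produce every message sequence that can be produced from states up to a threshold. It notices its true predecessor only when that predecessor says something no decoy can say. We raise the thresholds along the chain so that this takes $k$ further steps at almost every hop. The decoys must also lie within distance $D$ of the maximum. We arrange this by feeding them a delayed signal from the end of the chain.

*Proof.* Fix a feedback-only algorithm with deadline $T$, and let the nodes send zeros after step $T$. We construct feedback digraphs directly.

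The hypothesis implies $4k^2\le B/k$. If $D<4(k+3)$, then $(k-3)D\le4k^2$, and the theorem follows from $T\ge B$. So assume $D\ge4(k+3)$, and set
$$\Delta=\Big\lfloor\frac D{k+3}\Big\rfloor-3,\qquad P=k^2,\qquad M=2^kP,\qquad\kappa=\lceil\log(2\Delta+2)\rceil,$$
$$T_0=P\Delta,\qquad N=T_0+k,\qquad\Lambda=\Delta+k .$$
Then $\Delta\ge1$ and $\kappa\le\log D$, so $PM\kappa\le B/k$. Also
$$T_0\ge k^2\Big(\frac D{k+3}-4\Big)\ge(k-3)D-\frac Bk .$$
It therefore suffices to prove
$$T\ge T_0+B-PM\kappa.\tag{1}$$
We do this in five parts.

***Part 1: Prices of words.***

A *relay* is a node with state $0$, one incoming arc and one outgoing arc. A *cell* has a central node with two out-ports, one *broadcast input*, and any finite number of *ordinary inputs*, possibly none. Cells are of two kinds:

- A *plain* cell is the central node alone, with state $0$.
- A *buffered* cell has a central node with any state, and a private relay on each ordinary input.

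The private relays serve only to avoid loops and parallel arcs. For either kind, the first $t+1$ output bits are determined by the first $t$ bits of the inputs.

An *$x$-tree* is a finite rooted tree of cells with states at most $x$. Each cell has one designated out-port, and each ordinary input is fed by the designated port of its own child. Suppose that all broadcast inputs receive a word $h\in\{0,1\}^N$. The tree then *emits* the $N$-bit word sent on the designated port of its root.

For $|w|\le N$, the *price* $\pi(w)=\pi_h(w)$ is the least state $x$ such that some $x$-tree emits a word beginning with $w$. It is $\infty$ if there is no such state. Prices have three properties.

- **(P1)** The empty word has price $0$. A prefix of $w$ has price at most $\pi(w)$. A word shorter than $N$ has a one-bit extension of the same price.
- **(P2)** The prices of words of length at most $t$ depend only on $h[t]$.
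- **(P3)** Let $t<N$. Suppose that a cell with state at most $x$ receives $h[t]$ on its broadcast input, and $t$-bit words of price at most $x$ on its ordinary inputs. Then both of its $(t+1)$-bit outputs have price at most $x$.

The first two follow from the definition. For (P3), attach a witnessing tree to each ordinary input and designate either out-port. Induction on $t$ with (P3) gives the following lemma, in which the cells may form cycles.

**Lemma 2.** *Consider a set of cells in a network, all with states at most $z$. Suppose that each receives $h$ on its broadcast input, and that all their ordinary inputs are fed by cells of the set. Then the first $N$ bits sent on any of their out-ports form a word of price at most $z$.*

There are finitely many triples $(h,x,w)$. Hence there is a number $\gamma$ such that every true inequality $\pi_h(w)\le x$ is witnessed by a tree of at most $\gamma$ cells. Put $H=1+D(1+2^N\gamma)$. This number does not depend on $h$.

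***Part 2: A delayed broadcaster.***

We need to deliver one common word to $H$ cells, although a node may send different bits on different ports.

The *broadcaster* has a single incoming arc. This arc enters a path of $\Lambda$ relays, whose last relay feeds a *hub* with state $0$. The hub has $2^NH$ outgoing arcs, each to its own relay, called a *spoke*. The hub has further in-ports, arranged in blocks $1,\dots,N$, where block $t$ has $2^{N-t}H$ ports. A *wiring* connects $(2^N-1)H$ spokes to these ports. The outgoing arcs of the other $H$ spokes are the *exports*.

**Lemma 3.** *There is a map $\Phi:\{0,1\}^{T_0}\to\{0,1\}^N$ such that $\Phi(f)[t]$ depends only on $f[t-\Lambda]$. For each $f$ there is a wiring with the following property. For all $t\le N$, if the incoming word begins with $f[t-\Lambda]$, then the word on every export begins with $\Phi(f)[t]$.*

*Proof.* The first $t$ bits that the path delivers to the hub are determined by $f[t-\Lambda]$. We wire one block per step.

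Suppose that blocks $1,\dots,t-1$ are wired. Suppose also that the hub and the spokes receive the same bits in steps $1,\dots,t-1$ under all completions of the wiring. Then their transmissions in step $t$ are the same under all completions.

Among the $2^{N-t+1}H$ unwired spokes, choose by a fixed rule exactly half that send a common bit. Let this be bit $t$ of $\Phi(f)$, and wire the other half to block $t$ in a fixed order. Under every completion, the later blocks and the exports receive the common bit in step $t$, so the induction continues. All choices made so far depend only on $f[t-\Lambda]$. ∎

***Part 3: Masks.***

A *profile* of length $\tau\le T_0$ is a nondecreasing sequence of states $\theta=(\theta_1,\dots,\theta_\tau)$. Put $\theta_0=0$. A word $w$ of length at least $\tau$ is *$\theta$-cheap* if $\pi(w[t])\le\theta_t$ for all $t\le\tau$.

For $u\in\{0,1\}^N$, define the $\tau$-bit *mask* $\mu_\theta(u)$ one bit at a time. Its bit $t$ equals bit $t$ of $u$ if the resulting prefix has price at most $\theta_t$. Otherwise it is the opposite bit. By (P1), every mask is $\theta$-cheap. Moreover,
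$$\mu_\theta(u)=u[\tau]\quad\text{whenever $u$ is $\theta$-cheap.}\tag{2}$$

A *screen* is a plain cell with $2^N$ ordinary inputs, indexed by the words $u$. Suppose that it receives $h$ on its broadcast input and $\mu_\theta(u)$ on each input $u$. Let $\sigma(\theta)$ be the first $\tau+1$ bits it then sends on out-port 1. By (P3),
$$\pi(\sigma(\theta)[t])\le\theta_{t-1}\qquad(1\le t\le\tau+1).\tag{3}$$
By (P2), $\sigma(\theta)$ depends only on $\theta$ and $h[\tau]$. Extending the profile $\theta$ extends every mask, and so extends $\sigma(\theta)$.

***Part 4: Choice of thresholds.***

For $p=1,\dots,P$, *phase $p$* consists of the steps $(p-1)\Delta+1,\dots,p\Delta$. Given states $\xi_1\le\dots\le\xi_{T_0}$, called *thresholds*, define for $0\le\tau\le T_0$ a profile $\theta^\tau$ of length $\tau$ by
$$\theta^\tau_t=\xi_{\min\{\tau,\ \Delta\lceil t/\Delta\rceil\}}.$$
Thus $\theta^\tau$ equals $\xi_\tau$ on the phase containing $\tau$. On each earlier phase it equals the last threshold of that phase. Note that $\theta^\tau_t\ge\xi_t$, and that $\theta^\tau_t$ is nondecreasing in both indices. Also, $\theta^{p\Delta}$ is a prefix of $\theta^\tau$ for all $\tau\ge p\Delta$.

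**Lemma 4.** *One can choose the word $h$, the thresholds, a set $Z$ of states, and at most $\Delta$ "bad" steps, so that the following hold.*

1. *$|Z|\ge2^{B-PM\kappa}$ and $\min Z\ge\xi_{T_0}$.*
2. *$h=\Phi(f)$, where $f=\sigma(\theta^{T_0})[T_0]$.*
3. *Let $1\le\tau<T_0$ be a step that is not bad. If a word of length $\tau+k$ extends $\sigma(\theta^\tau)$ and has price at most $\max Z$, then its price is at most $\xi_{\tau+1}$.*

*Proof.* We construct intervals $[0,2^B)=I_0\supset I_1\supset\dots\supset I_P=Z$. The size of $I_p$ will be a power of two and at least $2^{B-pM\kappa}$. The thresholds of phase $p$ will lie in $I_{p-1}$ and below $I_p$.

Suppose that the phases before $p$ are complete and that $h[(p-1)\Delta]$ is fixed. This fixes $\sigma(\theta^{(p-1)\Delta})$, and hence $f[(p-1)\Delta]$, whatever we choose later. Since $(p-1)\Delta+\Lambda=p\Delta+k$, we can now use $\Phi$ to fix $h[p\Delta+k]$. This extends the part of $h$ fixed earlier. Consequently, the prices of all words of length at most $p\Delta+k$ are fixed *before* we choose the thresholds of phase $p$.

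For $\tau$ in phase $p$, the only undetermined value in $\theta^\tau$ is $\xi_\tau$. For $x\in I_{p-1}$, set $\xi_\tau=x$ tentatively. Let $C_\tau(x)$ be the set of prices of the $2^{k-1}$ words of length $\tau+k$ that then extend $\sigma(\theta^\tau)$.

For $e=0,\dots,M$, let $s_e=2^{-e\kappa}|I_{p-1}|$. These are integers, and $(\Delta+1)s_e\le s_{e-1}/2$ for $e\ge1$. Say that $(\tau,x)$ *covers* the scale $e\ge1$ if $C_\tau(x)$ meets the interval $(x+s_e,\ x+s_{e-1}]$. These intervals are disjoint, so each pair $(\tau,x)$ covers at most $2^{k-1}$ scales.

Choose $e$ uniformly from $\{1,\dots,M\}$. Independently, choose $y$ uniformly from the lower half of $I_{p-1}$. Set
$$\xi_{(p-1)\Delta+i}=y+(i-1)s_e\quad(1\le i\le\Delta),\qquad I_p=[\,y+\Delta s_e,\ y+(\Delta+1)s_e).$$
All these values lie in $I_{p-1}$, and $|I_p|=s_e\ge2^{-M\kappa}|I_{p-1}|$.

Call $\tau$ bad if $(\tau,\xi_\tau)$ covers $e$. For fixed $\tau$, the pair $(\xi_\tau,e)$ takes each value with probability at most $2/(M|I_{p-1}|)$. Therefore
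$$\Pr\{\tau\text{ is bad}\}\le|I_{p-1}|\cdot2^{k-1}\cdot\frac2{M|I_{p-1}|}=\frac1P .$$
Fix an outcome with at most $\Delta/P$ bad steps in this phase. After all $P$ phases there are at most $\Delta$ bad steps, and items 1 and 2 hold.

For item 3, let $\tau$ lie in phase $p$. We have $\max Z\le\max I_p\le\xi_\tau+s_{e-1}$. Since $\tau$ is not bad, any element of $C_\tau(\xi_\tau)$ that is at most $\max Z$ is at most $\xi_\tau+s_e$. Inside a phase, this number equals $\xi_{\tau+1}$. At the last step of a phase it equals $\min I_p$, which is at most $\xi_{\tau+1}$. ∎

Fix these choices. Define $0=\tau_1<\dots<\tau_L=T_0$ by
$$\tau_{i+1}=\begin{cases}\tau_i+1,&\text{if $\tau_i=0$ or $\tau_i$ is bad},\\ \min\{\tau_i+k,\,T_0\},&\text{otherwise.}\end{cases}$$
The first case occurs at most $\Delta+1$ times, and the second at most $T_0/k=k\Delta$ times. Hence
$$L\le(k+1)\Delta+2\le D.\tag{4}$$

***Part 5: The network.***

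Fix $z\in Z$. Let $\mathcal F_0$ consist of the following components:

- the broadcaster, wired for $f$;
- screens $c_1,\dots,c_L$;
- for each $i$ and $u$, a separate $\xi_{T_0}$-tree of at most $\gamma$ cells, which feeds input $u$ of $c_i$ and emits a word beginning with $\mu_{\theta^{\tau_i}}(u)$;
- a buffered cell $c_0$ with state $z$;
- enough plain cells without ordinary inputs to make exactly $H$ cells in total.

The trees exist because masks are cheap. Each export feeds the broadcast input of one cell, and out-port 1 of $c_L$ feeds the broadcaster. Every out-port of a cell that is still unused, including both ports of $c_0$, feeds a separate ordinary input of $c_0$.

No arc enters the subnetwork formed by the broadcaster, $c_L$ and the trees of $c_L$. Suppose that the exports carry $h[t]$, where $t<N$. Then $c_L$ sends $f[\min\{t,T_0\}]$, which begins with $f[t+1-\Lambda]$. By Lemma 3, the exports carry $h[t+1]$. By induction, all cells of $\mathcal F_0$ receive $h$.

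We now create the chain $c_0\to c_1\to\dots\to c_L$ one arc at a time. For $i=1,\dots,L$, let $w_i$ be the first $N$ bits sent on out-port 1 of $c_{i-1}$ in $\mathcal F_{i-1}$. At this stage that arc enters $c_0$. Obtain $\mathcal F_i$ by exchanging its destination with that of the arc entering input $w_i$ of $c_i$.

For $i<L$, the exchange does not affect the closed subnetwork above. So in $\mathcal F_0,\dots,\mathcal F_{L-1}$ all cells receive $h$, and all trees emit their prescribed words.

**Claim.** *For each $i$, the word $w_i$ is $\theta^{\tau_i}$-cheap, and in $\mathcal F_i$ the word on out-port 1 of $c_i$ begins with $\sigma(\theta^{\tau_i})$.*

The first assertion is trivial for $i=1$. Suppose that it holds for $i$. By (2), the two exchanged arcs carry the same bits during the first $\tau_i$ steps of $\mathcal F_{i-1}$. Hence every node receives the same bits in $\mathcal F_{i-1}$ and $\mathcal F_i$ during those steps. In particular $c_i$ receives its masks, which proves the second assertion.

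Now let $i<L$. The word $w_{i+1}$ begins with $\sigma(\theta^{\tau_i})$, so (3) gives
$$\pi(w_{i+1}[t])\le\theta^{\tau_i}_{t-1}\le\theta^{\tau_{i+1}}_t\qquad(1\le t\le\tau_i+1).$$
This suffices if $\tau_{i+1}=\tau_i+1$. Otherwise $\tau_i$ is positive and not bad. Lemma 2, applied to all cells of $\mathcal F_i$, gives $\pi(w_{i+1})\le z$. By (P1) and item 3 of Lemma 4,
$$\pi(w_{i+1}[t])\le\pi(w_{i+1}[\tau_i+k])\le\xi_{\tau_i+1}\le\theta^{\tau_{i+1}}_t\qquad(\tau_i<t\le\tau_{i+1}).$$
This proves the claim.

We next check that $\mathcal F_L$ is an admissible feedback digraph. It has no loops or parallel arcs, because the ordinary inputs of $c_0$ have private relays. Let $v$ be the central node of $c_0$.

Every cell has an out-port that feeds $c_0$, and the hub reaches $v$ through a spoke. So central nodes and the hub reach $v$ within 2 arcs, and private relays and spokes reach it within 3. Including the path of relays, every node reaches $v$ within $\Lambda+2$ arcs.

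From $v$, the chain and the path lead to the hub in $L+\Lambda+1$ arcs. Three more arcs reach all spokes, central nodes and private relays. By (4), the diameter is at most
$$L+2\Lambda+6\le(k+3)\Delta+2k+8\le D .$$

The largest state in $\mathcal F_L$ is $z$, so the hub must output $z$. The broadcaster is the same for all $z\in Z$, and the hub's output is determined by the first $T$ bits on the broadcaster's incoming arc. By the claim for $i=L$, the first $T_0$ bits on that arc equal $f$ for every $z\in Z$. Therefore $|Z|\le2^{\max\{T-T_0,\,0\}}$. Since $|Z|\ge2^{B-PM\kappa}>1$, inequality (1) follows. ∎

### C. Proof of Theorem 1

*Upper bound.* Suppose first that $B\le D^{1/4}$. Use Algorithm 1 with $b=\lceil(\log D)/2\rceil$. Then $2^b\le2\sqrt D$ and $r\le\min\{B,2R+1\}$, so
$$T_1\le(D+2D^{3/4})\lceil\log(2R+2)\rceil .$$
This gives both upper bounds, since $D\ge R^4$.

If $B>D^{1/4}$, use Algorithm 2 with $b=\lceil\sqrt{\log B}\,\rceil$. Then
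$$T_2\le(1+1/b)\big(B+(D+1)\log B\big)+(b+1)(3D+4)=\big(1+O(1/b)\big)(B+D\log B).$$
Here $B/(4\log B)<R\le B$. Hence $\log B=O(\log(2+R))$, and $\log B=(1+o(1))\log R$ as $R\to\infty$.

*Lower bound.* For large $R$, take the largest $k$ with $k^52^k\le R$. Then $k=\log R-O(\log\log R)$, and Theorem 3 gives $T^*\ge(1-o(1))(B+D\log R)$. For bounded $R$, the bound $\max\{B,D\}$ of Lemma 1 has the required order. ∎

### D. Consequences

**Corollary 1.** *If the feedback channels carry $W\ge1$ bits per step and the model is otherwise unchanged, the optimal deadline is*
$$\Theta\Big(D+\frac{B+D\log(2+R)}W\Big).$$

*Proof.* One step can be simulated by $W$ one-bit steps, so the deadline is at least $T^*/W$. It is also at least $D$. For the upper bound, send each frame $W$ bits at a time. Use Algorithm 1 as above if $B\le D^{1/4}$, and Algorithm 2 with $b=W$ otherwise. ∎

In particular, allowing silence as a third feedback symbol changes the deadline by at most a constant factor. The lower bound also constrains algorithms whose stopping time is random.

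**Corollary 2.** *Under Assumptions 1–3, consider an algorithm that never outputs a wrong value. For every $\varepsilon>0$ there are a network, initial states and a drop probability $q<1$ with the following property. Under independent drops, with probability at least $1-\varepsilon$, some node gives no output before step $T^*$.*

*Proof.* Consider the executions in which all packets are dropped. If all nodes always gave their outputs by step $T^*-1$, then discarding packets would achieve that deadline. So some instance fails to do so. If it has $m$ links, all its packets in those steps are dropped with probability at least $q^{mT^*}$. This tends to $1$ as $q\to1$. ∎

## V. Application: Guaranteed Reporting Times in Sensor Networks

Consider a monitoring network with diameter bound $D=100$ that must report its largest reading at a fixed time. The table lists deadlines, in time steps, computed from Theorem 2. The second row corresponds to a reading followed by a longer record that identifies it.

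| State length | Bitwise flooding | Theorem 2 |
|---|---|---|
| $B=16$ | 1,600 | 426 (Algorithm 1, $b=3$) |
| $B=1024$ | 102,400 | 3,300 (Algorithm 2, $b=4$) |

These deadlines hold for any number of sensors and any loss pattern. We do not claim that they are optimal, since Theorem 3 improves on $\max\{B,D\}$ only for larger $R$.

### Comparison with Existing Literature

DMaC [1] accepts real-valued states and stops within $4D$ steps when no packet is lost. It has no deadline. For real-valued states no algorithm has one, because $T^*\ge B$ for every $B$. For finite precision, Theorem 1 gives the limit to which a deterministic guarantee in this model can be improved.

The logarithmic factor requires a network that is both directed and unknown. Bidirectional networks admit the deadline $O(B+D)$ [5]. If the nodes know the digraph and their places in it, $B+2D$ steps suffice: they pipeline the bits of the maximum up a shortest-path tree to a root, and then down a second tree. For $B=D$, both of these settings take $O(D)$ steps, whereas unknown digraphs take $(1+o(1))D\log D$.

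## VI. Conclusions

We determined the optimal deadline for deterministic max-consensus on $B$-bit states in unknown digraphs with arbitrary packet drops, one-bit feedback and a known diameter bound. As $B/\log D\to\infty$, it is asymptotic to one step per bit of the state plus $\log(B/\log D)$ steps per hop.

The networks in the lower bound are very large and have very large degrees. It remains open whether the logarithmic factor persists for bounded degrees, or for networks of size polynomial in $B$ and $D$. Our results also do not settle the optimal expected time at a fixed drop probability, or the power of randomized algorithms that may err.
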